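\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[a4paper,body={16cm,23cm}]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\tlo}{\underline{\tau}}
\newcommand{\thi}{\overline{\tau}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\textbf{On the truthful abatement of riparian pollution}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the division of a budget of emission permits along a river when claims are private information and money cannot be used. The proportional, averaging and geometric rules all reward exaggerated claims. We show that the pollution an agent receives from upstream can take the place of a payment. Suppose that claims lie in a common bounded interval away from zero, that the pollutant does not decay, and that each agent trades off permits against incoming pollution linearly, at a rate that lies between fixed positive bounds and is a known non-decreasing function of its claim. Then, on a linear river with $n$ agents, each of those rules can be approximated by an exactly strategy-proof and Pareto efficient rule, with a root mean square error of order $1/\ln n$ at every claims profile. No strategy-proof rule attains a better order in the worst case. For the proportional rule, we determine the optimal error, up to constant factors, on every basin without bifurcations. It vanishes if and only if the fraction of agents with nobody upstream does.
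\end{abstract}

\newpage

\section{Introduction}

Regulators commonly protect a river by capping the total discharge into it and dividing the cap among the polluters. The total maximum daily loads of the US Clean Water Act and the Chinese system of total discharge control both work in this way. A natural basis for the division is what each polluter would emit if left alone. The polluter, however, knows this figure better than the regulator does.

\citet{YAG} formalized the division as the \textit{river pollution claims problem}.\footnote{It joins the literature on river sharing \citep[e.g.,][]{AS,NW} with the one on conflicting claims \citep[e.g.,][]{ON,Th}. See \citet{AW} for a recent version with decay.} They characterized the \textit{averaging} rules, which mix the proportional allocation with the one giving everything to the agent at the mouth. \citet{MM} characterized the \textit{geometric} rules, under which each agent passes a fixed fraction of its accumulated claim to its successor. Both papers take claims as given. If claims have to be reported, an agent who exaggerates gains twice. It obtains more permits and, as the budget is fixed, it reduces the permits of the agents whose pollution it suffers.

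In this paper, we ask whether these fair allocations can be reached when claims are private and there are no monetary transfers. In a standard claims problem, where agents simply want more, the answer is negative: a strategy-proof rule must make each award independent of the recipient's claim. A river offers an additional instrument. The planner can charge for a higher claim by moving permits from below the claimant to above it. But such a charge is made with the permits of other agents, so it distorts the very allocation that is to be fair. Each agent must face a charge as large as the variation in its own award, and the claims may be arranged in any pattern. One might thus expect the distortion to be as large as the problem it is meant to solve.

Our main result (Theorem \ref{thm_line}) says that it is not. Consider a linear river with $n$ agents, a pollutant that does not decay, claims in a fixed positive interval, and linear preferences that are known up to the claim. For each non-constant averaging or geometric rule, the smallest worst-case distance to a strategy-proof rule is of order exactly $1/\ln n$. The rule we construct is deterministic, allocates the whole budget and is Pareto efficient. It uses no prior over claims. It spreads each charge along the river, in amounts roughly inversely proportional to the distance from the claimant. Our upper and lower bounds are explicit, and their ratio approaches $\sqrt{\pi/2}\approx1.25$ when claims and rates of substitution vary little.

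We then consider basins with tributaries, but without bifurcations (Theorem \ref{thm_tree}). Under the same assumptions, the squared distance from the proportional rule to the strategy-proof rules is, up to constant factors, the average over agents of $1/\ln^2(2+|U_i|)$, where $|U_i|$ is the number of agents upstream of $i$.

The classical truthful schemes for pollution control rely on money \citep{Kw,DHM,Mo}. Without money, the uniform rule of \citet{Sp} is strategy-proof, but this rests on agents being satiable and indifferent to the awards of others.\footnote{\citet{SV} survey mechanism design without money.} The idea that externalities can provide incentives is not ours. \citet{JMS} use negative externalities as threats in auctions. Closest to us, \citet{BS} use positive externalities to allocate a resource without transfers, and obtain approximate efficiency with many agents in a Bayesian setting. \citet{Ma} studies the assignment of a good to the agent who values it most when positive externalities run along a network. We require dominant strategies, and we aim at an entire fair allocation at every profile. To our knowledge, neither the possibility of approaching this goal nor the rate was known. We credit the analytic tools where we use them.

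Three caveats are in order. First, our positive results assume that preferences are linear, and that the planner knows how each agent's rate of substitution depends on its claim. The damage may be arbitrarily weak relative to the value of a permit, but the constants grow as it weakens. Second, the pollutant must travel far. With a fixed rate of decay between consecutive agents, the error does not vanish (Proposition \ref{prop_decay}). Third, the error is an average over agents, and it falls slowly. Our lower bounds show that this slowness cannot be avoided.

Section \ref{model} sets up the model. Section \ref{main} contains the axioms and the main result. Section \ref{case} illustrates the incentive problem with the Tuojiang Basin. Section \ref{further} deals with tributaries and decay, and Section \ref{discussion} concludes. The proofs are in the Appendix.

\section{The model}\label{model}

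A set of \textbf{agents} $N=\{1,\dots,n\}$, with $n\ge2$, is located along a river. Let $U_i$ be the set of agents strictly upstream of $i$. Until Section \ref{further} the river is \textbf{linear}, that is, $U_i=\{1,\dots,i-1\}$.

Each agent privately knows its \textbf{claim} $c_i\in[a,b]$, where $0<a<b$. Let $C=\sum_ic_i$. The \textbf{budget} $E\in(0,na]$ is fixed. An \textbf{allocation} is a vector $x\in\mathbb R^n_+$ with $\sum_ix_i=E$. A \textbf{rule} $\varphi$ assigns an allocation to each profile $c\in[a,b]^n$. As in \citet{YAG} and \citet{MM}, an award may exceed the claim.

Permits are used in full, and the pollutant does not decay. The \textbf{exposure} of agent $i$ is thus $\ell_i(x)=\sum_{j\in U_i}x_j$. Its \textbf{utility} is
$$\tau_i(c_i)\,x_i-\ell_i(x),$$
where $\tau_i:[a,b]\to[\tlo,\thi]$ is a non-decreasing function known to the planner, and $0<\tlo\le\thi$. In words, $\tau_i(c_i)$ is the amount of incoming pollution that $i$ would accept in exchange for one more permit. A constant $\tau_i$ describes a claim that is a pure entitlement. An increasing one describes a claim that signals need. The functions may differ across agents. They can therefore reflect differences in vulnerability, or in the flow that dilutes the pollutant at each location.

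We now recall the rules that the planner would like to apply.

\medskip
\textbf{Geometric rules}. For $\gamma\in[0,1]$, let $r_1=c_1$ and $r_i=c_i+(1-\gamma)r_{i-1}$. Then
$$\varphi^\gamma_i(c)=\gamma r_i\frac EC\quad\text{for } i<n,\qquad \varphi^\gamma_n(c)=r_n\frac EC.$$

The case $\gamma=1$ is the \textbf{proportional rule} $\varphi^P$. The case $\gamma=0$ is the \textbf{full transfer rule} $\varphi^{FT}=(0,\dots,0,E)$, which ignores claims. To treat geometric and averaging rules together, we use the following family.

\medskip
\textbf{Compromise rules}. For $\gamma,\lambda\in(0,1]$, let $\psi^{\gamma,\lambda}=\lambda\varphi^\gamma+(1-\lambda)\varphi^{FT}$.
\medskip

We obtain the geometric rules when $\lambda=1$, and the \textbf{averaging rules} when $\gamma=1$.

\begin{remark}\label{rem_eff}
Every allocation is Pareto efficient, even if discarding permits is allowed. Indeed, suppose that moving from $x$ to $x'$ hurts nobody. If $x'_j\ge x_j$ for all $j\in U_i$, then the exposure of $i$ has not fallen, so $x'_i\ge x_i$. By induction down the river, $x'\ge x$. If $\sum_ix'_i\le E$, then $x'=x$.
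\end{remark}

\section{Axioms and results}\label{main}

Our central axiom says that no agent ever gains by misreporting.

\medskip
\textbf{Strategy-proofness}. For each $i\in N$ and each pair $c,c'\in[a,b]^n$ with $c_{-i}=c'_{-i}$,
$$\tau_i(c_i)\varphi_i(c)-\ell_i(\varphi(c))\ \ge\ \tau_i(c_i)\varphi_i(c')-\ell_i(\varphi(c')).$$

No compromise rule satisfies it, as agent 1 gains by raising its claim. We measure the \textbf{distance} between two rules by the root mean square difference between their awards, in units of the average award and at the worst profile:
$$d(\varphi,\psi)=\sup_{c\in[a,b]^n}\left[\frac1n\sum_{i\in N}\left(\frac{\varphi_i(c)-\psi_i(c)}{E/n}\right)^2\right]^{1/2}.$$
The \textbf{distortion} of a rule $\psi$ is the least error with which it can be truthfully approximated:
$$D(\psi)=\inf\{d(\varphi,\psi):\ \varphi\text{ is a strategy-proof rule}\}.$$

The next axiom is the fixed-budget counterpart of one that \citet{MM} impose when the budget equals the aggregate claim.

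\medskip
\textbf{Upstream invariance}. For each $i\in N$ and each $j\in U_i$, $\varphi_j$ does not depend on $c_i$.
\medskip

It deprives the planner of the only instrument available.

\begin{proposition}\label{prop_UI}
On a linear river, if $\varphi$ satisfies strategy-proofness and upstream invariance, then $\varphi_i$ does not depend on $c_i$, for each $i$. Consequently, for fixed $a,b,\gamma,\lambda$, as $n\to\infty$,
$$d(\varphi,\psi^{\gamma,\lambda})\ge(1-o(1))\,\lambda\gamma\,\frac{b-a}{2b}.$$
\end{proposition}

Without upstream invariance, an award can respond to the recipient's claim.

\begin{example}\label{ex}
Let $n=E=3$, $[a,b]=[1,3]$ and $\tau_2(c_2)=c_2$. Consider the rule
$$x_1=1+\frac{c_2^2-4}{8},\qquad x_2=1+\frac{c_2-2}{4},\qquad x_3=3-x_1-x_2.$$
The reports of agents 1 and 3 are ignored. If agent 2 reports $t$, its utility is $c_2t/4-t^2/8$ plus a constant, which is highest at $t=c_2$. Thus, the rule is strategy-proof. Agent 2 pays for its permits with dirtier water, and the payment upsets the awards of both its neighbors.
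\end{example}

The following lemma bounds from below the disturbance that such payments cause. We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_*$ for the nuclear norm of a matrix (the sum of its singular values).

\begin{lemma}\label{lemma}
Let $B$ be an $n\times n$ matrix, $y,\kappa\in\mathbb R^n_+$ and $Y=\diag(y)$, with $YB\neq0$. Let $f:\{a,b\}^n\to\mathbb R^n$ satisfy
$$(Bf(b,c_{-i}))_i-(Bf(a,c_{-i}))_i\ge2\kappa_i$$
for each $i$ with $y_i>0$ and each $c_{-i}$. Then
$$\max_c\|f(c)\|\ \ge\ \sqrt{\frac2\pi}\ \frac{\left(\sum_i(y_i\kappa_i)^{2/3}\right)^{3/2}}{\|YB\|_*}.$$
\end{lemma}

In our applications, $f$ is the difference between a strategy-proof rule and the target, and $2\kappa_i$ is a lower bound on what agent $i$ gains by exaggerating under the target.

We can now state our main result. Let $Q(t)=\sqrt{t^2+t+1/3}$.

\begin{theorem}\label{thm_line}
Fix $0<a<b$, $0<\tlo\le\thi$ and $\gamma,\lambda\in(0,1]$. On a linear river, as $n\to\infty$,
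$$\left(\sqrt{2\pi}-o(1)\right)\frac{a}{b^2}\,Q(\gamma\tlo)\ \le\ \frac{2\ln n}{\lambda(b-a)}\,D(\psi^{\gamma,\lambda})\ \le\ \big(\pi+o(1)\big)\frac{b}{a^2}\,Q(\gamma\thi),$$
uniformly in $E$ and in the functions $\tau_i$. In particular, $D(\psi^{\gamma,\lambda})$ is of order exactly $1/\ln n$.
\end{theorem}

The idea behind the upper bound is the following. Suppose that the exposure of agent $i$ must be raised by $\Delta_i$. Example \ref{ex} takes this amount from the next agent and gives it to the previous one. Instead, we give about $\Delta_i/(k\ln n)$ to the agent $k$ places upstream, for each $k$ in a long range, and take the same from the agent $k$ places downstream. The harmonic sum makes the upstream amounts add up to $\Delta_i$. The combined effect of all charges on the awards is then $1/\ln n$ times a discrete Hilbert transform of $(\Delta_1,\dots,\Delta_n)$. That transform has norm at most $\pi$, so the charges largely cancel at every profile.

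Two difficulties remain. The charges depend on all claims, whereas incentives must hold exactly. And a few awards could become negative. The proof in the Appendix deals with both. In the resulting rule, an agent other than the first and the last strictly prefers to tell the truth whenever its function $\tau_i$ is strictly increasing.

\section{Case study}\label{case}

We illustrate the size of the incentive problem with the Tuojiang Basin, for which $E=64.3$ and $C=81.24$ million cubic meters \citep{YAG,MM}. Let $x$ be the allocation chosen by a geometric rule. A marginal increase in $c_i$ changes the award of $i$ at the rate $(\gamma E-x_i)/C$, or $(E-x_n)/C$ for the last city. It changes the exposure of $i$ at the rate $-\ell_i(x)/C$. Table \ref{table} reports these rates.

\begin{table}[h]
\centering
\begin{tabular}{lrrrrr}
\toprule
&&\multicolumn{2}{c}{$\gamma=1$}&\multicolumn{2}{c}{$\gamma=1/2$}\\
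\cmidrule(r){3-4}\cmidrule(l){5-6}
City&$c_i$&Award&Exposure&Award&Exposure\\
\midrule
Deyang&4.17&0.75&0&0.38&0\\
Chengdu&53.98&0.27&$-0.04$&0.12&$-0.02$\\
Ziyang&2.13&0.77&$-0.57$&0.25&$-0.29$\\
Neijiang&3.30&0.76&$-0.59$&0.31&$-0.44$\\
Zigong&2.48&0.77&$-0.62$&0.34&$-0.53$\\
Luzhou&15.18&0.64&$-0.64$&0.59&$-0.59$\\
\bottomrule
\end{tabular}
\caption{Marginal effects of a city's claim on its own award and exposure.\label{table}}
\end{table}

For the four cities below Chengdu, the two gains from exaggeration are of comparable size. Strategy-proofness would require exposure to rise by $\tau_i(c_i)$ for each additional permit. The charge $\Delta_i$ must therefore cancel the fall in exposure and also collect this price. The two tasks explain the constant in Theorem \ref{thm_line}, as $Q(\gamma\tau)^2=\int_0^1(u+\gamma\tau)^2du$, where $u$ is the relative position along the river. Six cities are too few for that theorem to give numerical guidance. It is more relevant when the agents are individual dischargers.

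\section{Further insights}\label{further}

We now allow for tributaries. In a \textbf{basin}, each agent $k\neq n$ has exactly one immediate successor $k^+$, and following successors always leads to the mouth $n$. The set $U_i$ consists of the agents other than $i$ whose route to the mouth passes through $i$. A \textbf{headwater} is an agent with $U_i=\emptyset$. Exposure, utility and distortion are defined as before, $\varphi^P_i(c)=c_iE/C$, and Remark \ref{rem_eff} remains valid. Define the \textbf{index} of the basin as
$$\mathcal I=\left[\frac1n\sum_{i\in N}\frac{1}{\ln^2(2+|U_i|)}\right]^{1/2}.$$

\begin{theorem}\label{thm_tree}
There are constants $K_1,K_2>0$, depending only on $a,b,\tlo,\thi$, such that, for each basin with $n\ge2$ agents,
$$K_1\,\mathcal I\ \le\ D(\varphi^P)\ \le\ K_2\,\mathcal I.$$
In particular, along a sequence of basins with fixed $a,b,\tlo,\thi$, the distortion of the proportional rule vanishes if and only if the fraction of headwaters does.
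\end{theorem}

Thus, a large population is not enough. If the agents form a complete binary tree, the distortion stays bounded away from zero. If many linear tributaries, each with $k\ge2$ agents, meet at the mouth, it is of order $1/\ln k$, whatever their number.

Decay has a similar effect to short tributaries, as it limits the number of agents over whom a charge can be spread.

\begin{proposition}\label{prop_decay}
On a linear river, let exposure be $\ell_i(x)=\sum_{j<i}\delta^{i-j}x_j$, with $\delta\in(0,1)$. Then, for each $n\ge2$,
$$D(\varphi^P)\ \ge\ \sqrt{\frac2\pi}\ \frac{\tlo\,a(b-a)}{4b^2}\left(2+\thi+\frac1\pi\ln\frac1{1-\delta^2}\right)^{-1}.$$
\end{proposition}

\section{Discussion}\label{discussion}

The direction of the flow entered the river pollution claims problem as a reason to depart from proportionality. We have shown that it also gives the planner a way to learn the claims. Under our assumptions, strategy-proofness, efficiency and fairness become compatible on a long river without any money, at a logarithmic rate that cannot be improved. To obtain this, one must let claims affect upstream awards.

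Theorem \ref{thm_line} also bears on the choice between the two families. As $\lambda$ falls to zero, the leading constant for the averaging rules vanishes. As $\gamma$ falls to zero, the one for the geometric rules does not, because $Q(0)>0$. Hence, for a small common parameter and a sufficiently long river, the averaging rule is the easier one to approximate truthfully.

Some questions remain open. We have not closed the gap between the constants in Theorem \ref{thm_line}. Our upper bounds do not cover concave benefits, decay or bifurcations. Finally, the lower bound draws on claims that are strongly correlated along the river, so it does not exclude faster rates on average when claims are independent.

\section*{Appendix. Proofs of the results}

Multiplying all awards by a positive constant affects neither strategy-proofness nor $d$, and we never use $E\le na$. We thus normalize $E=n$, so that $d(\varphi,\psi)=\sup_c\|\varphi(c)-\psi(c)\|/\sqrt n$. Let
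$$\mu=\frac{a+b}2,\qquad\rho=\frac{b-a}2,\qquad z_i=c_i-\mu,\qquad p=\frac nC\in\left[\frac1b,\frac1a\right].$$
Unless stated otherwise, the constants in $O(\cdot)$ depend only on $a,b,\tlo,\thi,\gamma,\lambda$. We use three preliminary facts.

\medskip
\textit{Gains from exaggeration.} Let $A$ be the matrix with $\ell(x)=Ax$, and let $B=A-\diag(\tau_i(a))$. Then $-(Bx)_i$ is the utility of agent $i$ when its claim is $a$. Suppose that, under $\psi$, this agent gains at least $2\kappa_i$ by reporting $b$, whatever $c_{-i}$. Under a strategy-proof rule $\varphi$ its gain is at most zero. Hence $f=\varphi-\psi$ satisfies the hypothesis of Lemma \ref{lemma} for $i$.

On a linear river, let $C_k=c_1+\dots+c_k$ and $S_k=C_k-(1-\gamma)r_k$, with $S_0=0$. Note that $r_k\le b/\gamma$, and that $\sum_{j\le k}\varphi^\gamma_j=pS_k$ for $k<n$. For $\psi=\psi^{\gamma,\lambda}$ and $i<n$, with $C$ and $r_i$ evaluated at $(a,c_{-i})$,
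\begin{align}
\psi_i(b,c_{-i})-\psi_i(a,c_{-i})&=\frac{2\rho\lambda\gamma\,n(C-r_i)}{C(C+2\rho)}\ \ge\ \frac{2\rho\lambda\gamma}{b}-O(1/n),\label{gain1}\\
\ell_i(\psi(a,c_{-i}))-\ell_i(\psi(b,c_{-i}))&=\frac{2\rho\lambda\,nS_{i-1}}{C(C+2\rho)}\ \ge\ \frac{2\rho\lambda a}{b^2}\,\frac in-O(1/n).\label{gain2}
\end{align}
Under $\varphi^P$, in any basin, reporting $b$ instead of $a$ raises the agent's award by at least $2\rho n(n-1)a/(nb)^2\ge\rho a/b^2$, and lowers all other awards. Each agent thus gains at least $2\kappa_0$, where $\kappa_0=\tlo\rho a/(2b^2)$.

\medskip
\textit{A factorization.} Let $J$ be the $M\times M$ matrix with ones on and below the diagonal and zeros above it. Let $Z$ be the lower triangular matrix with $Z_{j+k,j}=\binom{2k}{k}4^{-k}$. These are the coefficients of $(1-t)^{-1/2}$, so $J=Z^2$.\footnote{This factorization is familiar from differential privacy \citep[e.g.,][]{FHU}.} As $\binom{2k}k4^{-k}\le(\pi k)^{-1/2}$ for $k\ge1$, each row of $Z$ has squared norm at most $\beta_M=2+\pi^{-1}\ln M$. The nuclear norm of a product is at most the product of the Frobenius norms. Therefore,
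\begin{equation}\label{J}
\|J\|_*\le M\beta_M.
\end{equation}
In a basin with $M$ agents, a depth-first ordering makes each $U_i$ an interval. Each row of $A$ is then a difference of two vectors, each of which is zero or a row of $J$. Thus $A=VZ$, where the rows of $V$ have norm at most $2\sqrt{\beta_M}$, and
\begin{equation}\label{A}
\|A\|_*\le2M\beta_M.
\end{equation}

\textit{The Hilbert transform.} Convolution with the sequence equal to $1/k$ for $k\ne0$, and to $0$ for $k=0$, has norm $\pi$ on $\ell^2(\mathbb Z)$ \citep[Chapter VIII]{HLP}. It is also bounded on $\ell^4(\mathbb Z)$ \citep{Ri}.

\subsection*{Proof of Proposition \ref{prop_UI}}

By upstream invariance, an agent's report does not affect its exposure. As $\tau_i>0$, strategy-proofness requires every report to maximize $\varphi_i(\cdot,c_{-i})$, which is therefore constant. For $i<n$, the average of $(\varphi_i-\psi^{\gamma,\lambda}_i)^2$ over $c_i\in\{a,b\}$ is then at least the square of half the difference in \eqref{gain1}. Averaging over $\{a,b\}^n$ and summing over $i$ gives the bound. \qed

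\subsection*{Proof of Lemma \ref{lemma}}

We draw the claims as the signs of correlated normal variables, and integrate by parts.\footnote{The first device, and the constant $2/\pi$, come from work on Grothendieck's inequality \citep{Rz,Ne}. The second is in the spirit of the van Trees inequality \citep{GL}.} Let $G=YB$, $\varepsilon>0$ and $\Gamma=(GG^\top)^{1/2}+\varepsilon I$. With $\sigma_i^2=\Gamma_{ii}$,
$$\sum_i\sigma_i^2=\|G\|_*+n\varepsilon,\qquad\tr(G^\top\Gamma^{-1}G)\le\|G\|_*.$$
Let $g$ be a centered normal vector with covariance $\Gamma$ and density $\phi$. Set $c_i=b$ if $g_i>0$, and $c_i=a$ otherwise. We have $\partial_i\phi=-(\Gamma^{-1}g)_i\phi$. For each $F:\{a,b\}^n\to\mathbb R$, integrating over the half-lines $g_i>0$ and $g_i<0$ gives
$$\mathbb E\left[(\Gamma^{-1}g)_iF(c)\right]=\int\big(F(b,c_{-i})-F(a,c_{-i})\big)\,\phi(0,g_{-i})\,dg_{-i}.$$
Moreover, $\int\phi(0,g_{-i})\,dg_{-i}=1/(\sqrt{2\pi}\sigma_i)$. Take $F=(Gf)_i$ and sum over $i$. By the Cauchy--Schwarz inequality,
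$$\sqrt{\frac2\pi}\sum_i\frac{y_i\kappa_i}{\sigma_i}\ \le\ \mathbb E\left\langle G^\top\Gamma^{-1}g,f(c)\right\rangle\ \le\ \|G\|_*^{1/2}\max_c\|f(c)\|.$$
By H\"older's inequality,
$$\sum_i(y_i\kappa_i)^{2/3}\le\Big(\sum_i\frac{y_i\kappa_i}{\sigma_i}\Big)^{2/3}\big(\|G\|_*+n\varepsilon\big)^{1/3}.$$
Combining both inequalities and letting $\varepsilon\to0$ concludes the proof. \qed

\subsection*{Proof of Theorem \ref{thm_line}}

\textbf{Step I. The lower bound.} By \eqref{gain1}, \eqref{gain2} and $1/b\ge a/b^2$, Lemma \ref{lemma} applies with
$$\kappa_i=(1-o(1))\frac{\rho\lambda a}{b^2}\Big(\gamma\tlo+\frac in\Big),\qquad y_i=\kappa_i^2\ \text{ for } i<n,\qquad y_n=0,$$
where the factor $1-o(1)$ is common to all agents. Then $(y_i\kappa_i)^{2/3}=y_i$, and
$$\frac1n\sum_iy_i\longrightarrow\Big(\frac{\rho\lambda a}{b^2}\,Q(\gamma\tlo)\Big)^2.$$

Split $N$ into $K=\lceil\ln n\rceil$ intervals of nearly equal length. Write $B=J'+J''-\diag(1+\tau_i(a))$, where $J'$ is the block diagonal part of the $n\times n$ matrix $J$ and $J''=J-J'$. The matrix $YJ''$ has rank at most $K$ and Frobenius norm $O(n)$, so $\|YJ''\|_*=O(n\sqrt K)$. The diagonal term contributes $O(n)$. Apart from $y_n$, the weights vary by $O(1/K)$ within an interval. Thus, by \eqref{J}, $\|YJ'\|_*\le\beta_n\left(\sum_iy_i+O(n/K)\right)$. Altogether,
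$$\|YB\|_*\le(1+o(1))\frac{\ln n}{\pi}\sum_iy_i.$$
By Lemma \ref{lemma}, each strategy-proof $\varphi$ satisfies
$$d(\varphi,\psi^{\gamma,\lambda})\ge\frac{\sqrt{2\pi}-o(1)}{\ln n}\,\frac{\rho\lambda a}{b^2}\,Q(\gamma\tlo).$$

We turn to the upper bound. If $\varphi$ is strategy-proof, so is $\lambda\varphi+(1-\lambda)\varphi^{FT}$. It thus suffices to treat $\lambda=1$, and we write $\psi=\varphi^\gamma$.

\medskip
\textbf{Step II. The rule.} We describe an allocation by its loads $L_k=x_1+\dots+x_k$, with $L_0=0$ and $L_n=n$. Let $u_k=C_k/C$. For $1\le k<n$, let $c^k$ be the profile $c$ with the claims of $k$ and $k+1$ replaced by $\mu$, and define
$$L^*_k=pS_k,\qquad L^0_k=p(c^k)\,C_k(c^k).$$
Both equal $0$ at $k=0$ and $n$ at $k=n$. The loads $L^*$ are those of the target. Under the loads $L^0$, no agent affects its own award or exposure. They serve as a fallback.

As $p(c)-p(c^k)=-p(z_k+z_{k+1})/C+O(n^{-2})$, we have
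\begin{equation}\label{expand}
L^*_k(c)-L^*_k(c^k)=p\left[\gamma z_k-u_k(z_k+z_{k+1})\right]+O(1/n).
\end{equation}
The same expression with $\gamma=1$ equals $pC_k-L^0_k$. Hence $L^*_k-L^0_k=O(1)$, and the awards $x^0_k=L^0_k-L^0_{k-1}$ satisfy
\begin{equation}\label{x0}
x^0_k=p\left[u_kc_{k+1}+(1-u_k)c_{k-1}\right]+O(1/n),
\end{equation}
where we read $c_0=c_{n+1}=\mu$.

Let $P_i=P_i(c_i)=\int_\mu^{c_i}\tau_i(t)\,dt$. This is the usual payment that supports an award rising one for one with the claim \citep{My}. The charge of agent $i$ is
$$\Delta_i=p\,(\gamma P_i+u_iz_i).$$

To spread the charges, let $m=\lfloor n/\ln^4n\rfloor$, which is at least $2$ for large $n$. Let $H=\sum_{k=1}^m(1-k/m)/k$, so that $H\sim\ln n$. Define the $n\times n$ matrix $T$ by
$$T_{li}=\frac{(1-|i-l|/m)_+}{H\,(i-l)}\quad\text{for } l\ne i,\qquad T_{ii}=0.$$
The numbers $(1-|k|/m)_+$ are the Fourier coefficients of the Fej\'er kernel, which is a probability density. Thus $HT$ is an average of conjugates, by diagonal unitary matrices, of a section of the Hilbert transform. It follows that
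\begin{equation}\label{T}
\|Tv\|\le\frac\pi H\|v\|,\qquad\|Tv\|_4=O(\|v\|_4/H)\qquad\text{for each } v\in\mathbb R^n.
\end{equation}
The absolute values in each row and each column of $T$ add up to at most $2$.

We damp the spread charges to keep awards positive. Let $\eta=\gamma a/(4b)$, $\theta(t)=\eta\tanh(t/\eta)$ and $\xi=T\Delta$. With $\omega_{kl}=\mathbf 1_{\{l\le k\}}-k/n$, define
$$R_k=\sum_l\omega_{kl}\,\theta(\xi_l),\qquad s_i=\sum_l\omega_{i-1,l}\,T_{li}\,\theta'(\xi_l),$$
and $s_0=s_{n+1}=0$. Then $R_0=R_n=0$, and $R_k-R_{k-1}=\theta(\xi_k)-\bar\theta$, where $\bar\theta$ is the mean of the $\theta(\xi_l)$. The number $s_i$ is the derivative of $R_{i-1}$ with respect to $\Delta_i$, that is, the fraction of the charge that survives the damping. We follow the target only to that extent:
$$\Lambda_k=L^0_k+s_k(L^*_k-L^0_k)+R_k.$$

The loads $\Lambda$ give approximately correct incentives, and a last modification makes them exact. For $1<i<n$, let $w_i$ be the value of $\gamma ps_i$ when the claims of $i-1$, $i$ and $i+1$ are replaced by $\mu$. Let $w_1=w_n=0$. Our rule is $x_k=L_k-L_{k-1}$, where $L_0=0$, $L_n=n$ and
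\begin{equation}\label{rule}
L_k=\Lambda_k(c^k)+w_k(P_k+z_k)+w_{k+1}P_{k+1}\qquad\text{for }1\le k<n.
\end{equation}

\textbf{Step III. Strategy-proofness.} The factors $\omega_{i-1,l}$ and $T_{li}$ are both non-negative for $l<i$, and both non-positive for $l\ge i$. Their products add up to at most $1$, and to exactly $1$ if $m\le i\le n-m$. As $0<\theta'\le1$, we get $0\le s_i\le1$, with $s_1=0$, $s_n\le1/n$, and $s_i>0$ for $i>1$.

Let $1<i<n$. None of $c^{i-1}$, $c^i$, $w_{i-1}$, $w_i$, $w_{i+1}$ depends on $c_i$. By \eqref{rule}, up to terms independent of its report, agent $i$ has exposure $w_iP_i$ and award $w_iz_i$. Its utility from reporting $t$ is thus a constant plus
$$w_i\left[\tau_i(c_i)(t-\mu)-P_i(t)\right].$$
Since $w_i>0$ and $\tau_i$ is non-decreasing, this is maximized at $t=c_i$, and only there if $\tau_i$ is strictly increasing. Finally, $L_1$ does not depend on $c_1$, and $L_{n-1}$ does not depend on $c_n$. So agents $1$ and $n$ cannot affect their utilities.

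\medskip
\textbf{Step IV. The modification is small.} We first show that
\begin{equation}\label{s}
|s_{i+1}-s_i|=O(1/H),\qquad\|1-s\|=O(\sqrt n/H^2).
\end{equation}
For the first claim, $\sum_l|T_{l,i+1}-T_{li}|\le4/H$. Moreover, $\omega_{il}-\omega_{i-1,l}=-1/n$ except at $l=i$, where $T_{li}=0$. For the second, $1-\theta'(t)\le t^2/\eta^2$ and $\Delta_i=O(1)$, so \eqref{T} gives
\begin{equation}\label{theta}
\|1-\theta'(\xi)\|\le\|\xi\|_4^2/\eta^2=O(\sqrt n/H^2).
\end{equation}
For $m\le i\le n-m$, Step III gives $1-s_i\le\sum_l|T_{li}|(1-\theta'(\xi_l))$. Hence $\|1-s\|\le2\|1-\theta'(\xi)\|+\sqrt{2m}$, which proves \eqref{s}.

Next, let $c'$ differ from $c$ in at most three coordinates, and let $v=\Delta(c)-\Delta(c')$. Both $p$ and each $u_j$ change by $O(1/n)$. So $v_j=O(1)$ in those coordinates, and $v_j=O(1/n)$ elsewhere. By \eqref{T}, $\|Tv\|=O(1/H)$, and each column of $T$ has norm $O(1/H)$. As $\theta''$ is bounded, the Cauchy--Schwarz inequality gives
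\begin{equation}\label{sens}
s_i(c)-s_i(c')=O(H^{-2}),\qquad\text{and so}\qquad w_i=\gamma ps_i+O(H^{-2})\ \text{ for all } i.
\end{equation}

Now take $c'=c^k$. Then $v_k=\Delta_k$ and $v_{k+1}=\Delta_{k+1}$. Let $v'$ be $v$ with these two coordinates set to zero. By Taylor's formula,
$$R_k(c)-R_k(c^k)=\sum_l\omega_{kl}\,\theta'(\xi_l)(Tv)_l+O(H^{-2}).$$
The coefficient of $v_{k+1}$ in this sum is $s_{k+1}$, and that of $v_k$ is $s_k+O(1/n)$. The contribution of $v'$ is
$$\sum_jv'_j\sum_l\omega_{kl}T_{lj}-\sum_l\omega_{kl}\,(1-\theta'(\xi_l))(Tv')_l.$$
Since $T_{lj}$ is odd in $j-l$, the inner sum of the first term vanishes unless $j$ is within $m$ of $1$, $k$ or $n$. That term is thus $O(m/n)$. The second term is $O(H^{-3})$, by \eqref{T}, \eqref{theta} and $\|v'\|=O(n^{-1/2})$. Therefore,
$$R_k(c)-R_k(c^k)=s_k\Delta_k+s_{k+1}\Delta_{k+1}+O(H^{-2}).$$
We combine this with \eqref{expand} and \eqref{sens}, recalling that $L^0_k(c)=L^0_k(c^k)$ and $L^*_k-L^0_k=O(1)$:
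$$\Lambda_k(c)-\Lambda_k(c^k)=\gamma ps_k(P_k+z_k)+\gamma ps_{k+1}P_{k+1}+p(s_{k+1}u_{k+1}-s_ku_k)z_{k+1}+O(H^{-2}).$$
As $u_{k+1}-u_k=O(1/n)$, comparing with \eqref{rule} gives $L_k-\Lambda_k=O(|s_{k+1}-s_k|+H^{-2})$. Taking differences in $k$, we obtain, for each $k\in N$,
\begin{equation}\label{x}
x_k=s_k\psi_k+(1-s_k)x^0_k+\theta(\xi_k)-\bar\theta+O\left(|s_{k+1}-s_k|+|s_k-s_{k-1}|+H^{-2}\right).
\end{equation}

\textbf{Step V. Feasibility and distance.} The awards add up to $L_n=n$. We have $\psi_k\ge\gamma a/b$ and, by \eqref{x0}, $x^0_k\ge a/b-O(1/n)$. Also, $|\theta(\xi_k)-\bar\theta|\le2\eta$. By \eqref{s} and \eqref{x}, $x_k\ge\gamma a/(2b)-O(1/H)$. This is positive for large $n$, so we have indeed defined a rule.

Subtracting the mean does not increase the Euclidean norm, and $|\theta(t)|\le|t|$. Thus \eqref{x}, \eqref{s} and \eqref{T} give
\begin{equation}\label{final}
\|x-\psi\|\le\|\xi\|+O\left(\|1-s\|+1+\sqrt n/H^2\right)\le\frac\pi H\|\Delta\|+O(\sqrt n/H^2).
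\end{equation}
Finally, $p\le1/a$ and $u_i\le bi/(an)$, so $|\Delta_i|\le(\rho b/a^2)(\gamma\thi+i/n)$. Hence
$$\|\Delta\|\le(1+o(1))\sqrt n\,\frac{\rho b}{a^2}\,Q(\gamma\thi),$$
and the upper bound follows. \qed

\subsection*{Proof of Theorem \ref{thm_tree}}

\textbf{Step I. The lower bound.} For $t=0,1,\dots$, say that $i$ is of class $t$ if $2^t\le\log_2(2+|U_i|)<2^{t+1}$. Let $n_t$ be the number of such agents, $n_{\le t}=n_0+\dots+n_t$, and $W=\sum_t4^{-t}n_t$. The ratio $W/(n\mathcal I^2)$ lies between two positive absolute constants.

Apply Lemma \ref{lemma} with $\kappa_i=\kappa_0$, and with $y_i=8^{-t}$ for $i$ of class $t$. The numerator is $\kappa_0W^{3/2}$. The set of agents of class at most $t$ contains everyone upstream of its members. It is thus a disjoint union of sub-basins, each with fewer than $2^{2^{t+1}}$ agents. By \eqref{A}, the rows of $A$ of class $t$ form a matrix of nuclear norm $O(2^tn_{\le t})$. Therefore,
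$$\|YB\|_*\le\thi\sum_t8^{-t}n_t+O\Big(\sum_t4^{-t}n_{\le t}\Big)=O(W).$$
So $D(\varphi^P)$ is at least a positive constant times $\sqrt{W/n}$, as desired.

\medskip
\textbf{Step II. Streams.} Let the height $h_i$ be the largest number of agents of $U_i$ that lie on one route. Link each agent $k$ that is not a headwater to one immediate predecessor $k^-$ of maximal height. Call its other immediate predecessors \textit{lateral}. The links partition $N$ into $q$ \textit{streams}, one for each headwater, and $q\le n\mathcal I^2$. The heights along a stream $\mathcal S$ are $0,\dots,|\mathcal S|-1$. We claim that
\begin{equation}\label{streams}
\sum_{\mathcal S}\frac{|\mathcal S|}{\ln^2(1+|\mathcal S|)}\le\sum_i\frac1{\ln^2(2+h_i)}=O(n\mathcal I^2).
\end{equation}
The inequality is immediate. In the second sum, the agents with $2+|U_i|\le(2+h_i)^3$ contribute at most $9n\mathcal I^2$. Any other agent has a height $h\ge1$, and has at least $|U_i|/h\ge h^2$ headwaters upstream. Distinct agents of equal height have disjoint upstream sets. So there are at most $q/h^2$ such agents of height $h$, and all heights together contribute $O(q)$. This proves \eqref{streams}.

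\medskip
\textbf{Step III. Reaches.} Fix a small $\varepsilon>0$ and a large integer $n_0$. They will be chosen below, depending only on $a,b,\tlo,\thi$. Let $\nu_k=(|U_k|-|U_{k^-}|-1)/n$, with $\nu_k=0$ at headwaters. This is the fraction of agents whose pollution joins the stream at $k$. Along each stream, $\sum_k\nu_k\le1$.

Deleting the agents with $\nu_k>\varepsilon$ cuts each stream into at most $1+1/\varepsilon$ pieces. The pieces with at least $n_0$ agents are called \textit{reaches}. An agent is \textit{active} if it belongs to a reach and is neither its first nor its last member. At most $q'=q(1+1/\varepsilon)(n_0+1)$ agents are inactive. All lateral predecessors are inactive, as they are last in their streams.

Our rule begins by replacing the claim of each inactive agent by $\mu$. This changes $p$ by $O(\min\{q'/n,1\})$, and hence changes $\varphi^P$ by $O(\sqrt{q'})$ in norm. From now on, $z_k=0$ for each inactive $k$. If there is no reach, we use equal division, and \eqref{total} below holds. Otherwise, $n\ge n_0$.

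\medskip
\textbf{Step IV. The rule.} Let $C_k=c_k+\sum_{j\in U_k}c_j$ and $u_k=C_k/C$. Let $c^k$ be $c$ with the claims of $k$ and $k^+$ replaced by $\mu$. Let $L^*_k=pC_k$ and $L^0_k=L^*_k(c^k)$, both equal to $n$ at the mouth. Loads determine awards through
$$x_k=L_k-\sum_{j:\,j^+=k}L_j.$$
The loads $L^*$ give $\psi=\varphi^P$. Let $x^0$ be the awards given by $L^0$.

In each reach, number the agents $1,\dots,n'$, and define $L_1,\dots,L_{n'-1}$ by \eqref{rule} with $\gamma=1$. In doing so, use $n'$ instead of $n$ in the definitions of $m$, $H$, $T$, $\omega$ and $w$, but keep $p=n/C$. For every other agent $k$, let $L_k=L^0_k$.

The awards add up to the load at the mouth, which is $n$. The reports of inactive agents are ignored. The lateral loads entering an active agent $i$ are of the form $L^0_j$ with $j^+=i$, so they do not depend on $c_i$. Step III of the proof of Theorem \ref{thm_line} thus shows that the rule is strategy-proof.

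\medskip
\textbf{Step V. Feasibility and distance.} The constants in $O(\cdot)$ do not depend on $\varepsilon$ or $n_0$ until these are fixed.

If $j$ is a lateral predecessor of $k$, then $L^0_j-L^*_j=O(u_j|z_k|)$. These differences add up to $O(\nu_k|z_k|)$, which is $O(\varepsilon)$. Expansion \eqref{expand} holds with $\gamma=1$ and $k^+$ in place of $k+1$. Reading $z=0$ for a missing neighbor, we get
$$x^0_k=p\left[c_k+u_kz_{k^+}-(1-u_k)z_k-u_{k^-}z_k+(1-u_{k^-})z_{k^-}\right]+O(\varepsilon+1/n).$$
If $z_k$ or $z_{k^-}$ is not zero, then $k$ belongs to a reach, and so $u_{k^-}=u_k+O(\varepsilon+1/n)$. Hence, for each $k\in N$,
$$x^0_k=p\left[u_kc_{k^+}+(1-u_k)c_{k^-}\right]+O(\varepsilon+1/n).$$
In particular, $x^0_k=O(1)$ and $x^0_k\ge a/b-O(\varepsilon+1/n_0)$. An agent outside all reaches receives $x_k=x^0_k$.

Within a reach, Step IV of the proof of Theorem \ref{thm_line} applies with $n'$ in place of $n$, because $p$ and the $u_j$ change by $O(1/n)=O(1/n')$ when one claim changes. There are three adjustments.
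\begin{itemize}
\item[(i)] The difference $u_{k+1}-u_k$ is now $O(\nu_{k+1}+1/n)$.
\item[(ii)] Lateral loads are subtracted from $L_k-L_{k-1}$. They are the same for $x$ and $x^0$, and they differ by $O(\nu_k)$ from those for $\psi$.
\item[(iii)] At the first agent, $s_1=0$, and the entering load is the same under $L$, $L^0$ and $L^*$, because this agent and its immediate predecessors are inactive. At the last agent, $L_{n'}=L^0_{n'}=\Lambda_{n'}+O(1/n')$, because $s_{n'}\le1/n'$ and $R_{n'}=0$.
\end{itemize}
Thus \eqref{x} holds with an additional error $O(\nu_k+\nu_{k+1})$, where $\nu_{k+1}$ is omitted for $k=n'$. Every award in the basin is then at least $a/(2b)-O(\varepsilon+1/\ln n_0)$. We fix $\varepsilon$ and $n_0$ so that this is positive, and so that $m\ge2$ in each reach. Now $q'=O(q)$.

Along a reach, $\sum_k\nu_k^2\le1$. As in \eqref{final}, the reach contributes $O(n'/\ln^2(1+n'))$ to $\|x-\psi\|^2$. A stream $\mathcal S$ contains $O(1)$ reaches, which together contribute $O(|\mathcal S|/\ln^2(1+|\mathcal S|))$. The agents outside all reaches contribute $O(q)$. Restoring the true claims of the inactive agents and using \eqref{streams}, we obtain
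\begin{equation}\label{total}
\|x-\varphi^P(c)\|^2=O(n\mathcal I^2)\qquad\text{for each } c\in[a,b]^n.
\end{equation}
This is the upper bound.

\medskip
\textbf{Step VI. Headwaters.} Let $M$ be a positive integer. An agent with $|U_i|\le M$ lies at most $M$ steps below some headwater, so there are at most $(M+1)q$ such agents. Therefore,
$$\frac qn\ \le\ \mathcal I^2\ \le\ \frac{(M+1)q}{n\ln^22}+\frac1{\ln^2(2+M)}.$$
As $M$ is arbitrary, $\mathcal I\to0$ if and only if $q/n\to0$. \qed

\subsection*{Proof of Proposition \ref{prop_decay}}

Now $A+I=Z_\delta^2$, where $Z_\delta$ has entries $\delta^{i-j}Z_{ij}$. Each row of $Z_\delta$ has squared norm at most
$$1+\sum_{k\ge1}\frac{\delta^{2k}}{\pi k}=1+\frac1\pi\ln\frac1{1-\delta^2}.$$
As $B=Z_\delta^2-\diag(1+\tau_i(a))$, it follows that $\|B\|_*\le n\left(2+\thi+\frac1\pi\ln\frac1{1-\delta^2}\right)$. Under $\varphi^P$, each agent with claim $a$ still gains at least $2\kappa_0$ by reporting $b$. Lemma \ref{lemma}, with $y_i=1$ and $\kappa_i=\kappa_0$, gives the result. \qed

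\end{document}
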